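\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{paralist}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\dual}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prob}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{A Short Proof of Well-posedness and Stability\\
for a Space-Time Optimality System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the well-posedness theorem of Beranek, Reinhold and
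Urban for the space-time optimality system of a linear-quadratic parabolic
control problem. Stability follows from one identity and the Cauchy--Schwarz
inequality. Existence and the block formula for the inverse are then immediate.

The argument applies in Hilbert spaces whenever the state operator is an
isomorphism and the observation and control terms are bounded, symmetric and
positive semidefinite. For the parabolic problem, where the inf-sup constant of
the state operator is $\beta=1$, it gives exactly the original constant. For
$\beta<1$, as may occur after discretization, it improves the leading factor
$\beta^{-3}$ to $\beta^{-2}$.
\end{abstract}

%====================================================================
\section{Introduction}\label{Sec:1}
%====================================================================
Linear-quadratic optimal control problems for partial differential equations
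lead to a coupled system for the state $y\in\cY$ and the adjoint state
$z\in\cZ$. Once the control has been eliminated, this system reads
\begin{equation}\label{eq:L}
  L\begin{pmatrix}y\\ z\end{pmatrix}=\begin{pmatrix}g\\ h\end{pmatrix},
  \qquad
  L:=\begin{pmatrix}D&B^*\\ B&-\lambda^{-1}P\end{pmatrix}.
\end{equation}
Here $B$ is the state operator, $D$ and $P$ come from the observation and the
control, and $\lambda>0$ is the regularization parameter. The norm of $L^{-1}$
enters both a priori and a posteriori error estimates, so one wants an explicit
bound for it. The obstacle is that the diagonal blocks are in general neither
small nor invertible.

\paragraph{The well-posedness theorem}
Beranek, Reinhold and Urban \cite[Thm.~3.6]{BRU} study \eqref{eq:L} for a
space-time formulation of the heat equation, in which $\|D\|\le1$. Their theorem
states that $L$ is an isomorphism for every $\lambda>0$, gives the four blocks
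of $L^{-1}$, and asserts that
\begin{equation}\label{eq:BRU}
  \|L^{-1}\|\le\frac{\gamma_P+\lambda\beta+\lambda\beta^2}{\lambda\beta^3},
  \qquad\text{where }\ \gamma_P=\|P\|,\quad \beta^{-1}=\|B^{-1}\|.
\end{equation}
In the norms of that formulation, $\beta=1$ for the continuous problem and
$\beta\le1$ for every conforming discretization. We prove all three assertions
for $0<\beta\le1$. In fact, our bound is \eqref{eq:BRU} with $\gamma_P$ replaced
by $\beta\gamma_P$, and in this form it holds for every $\beta>0$. For $\beta>1$,
\eqref{eq:BRU} itself can fail, see Remark~\ref{Rem:beta}.

\paragraph{Earlier proofs}
The solvability of systems like \eqref{eq:L} belongs to the theory of perturbed
saddle point problems, see \cite{Braess} and \cite[\S4.3]{BBF}. The results
closest to \eqref{eq:BRU} are obtained in one of two ways.
\begin{compactitem}
\item \emph{Block elimination}: one bounds the inverse of a non-symmetric Schur
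complement and then each block of $L^{-1}$. This is done in \cite{BRU} and,
earlier, by Veseli\'c and Veseli\'c \cite{VV}.
\item \emph{Inf-sup conditions}: one constructs a test function for the coupled
system. See Gaspoz, Kreuzer, Veeser and Wollner \cite{GKVW1,GKVW2} for an
abstract setting, and Langer, Steinbach, Tr\"oltzsch and Yang \cite{LSTY} for a
parabolic tracking problem.
\end{compactitem}
We estimate the two coupling terms $Dy$ and $\lambda^{-1}Pz$ first. An energy
identity bounds the square of their size by their size times that of the data.
One division and the triangle inequality finish the estimate. No Schur
complement has to be estimated, no spectral theory is used, and there is no
auxiliary parameter to choose. Remark~\ref{Rem:Diff} compares the proofs and
says which ingredients are already known.

\paragraph{Model problem}
The control problem of \cite{BRU} is the following.

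\begin{prob}[Model problem]\label{prob:model}
Let $I=(0,T)$ with $0<T<\infty$, and let $\Omega\subset\R^n$ be a bounded
Lipschitz domain with boundary $\Gamma$. Let $\mu\in L_\infty(\Gamma)$ be
positive a.e., $\eta\in L_2(I\times\Gamma)$, $y_d\in L_2(\Omega)$ and
$\lambda>0$. Let $R$ be a bounded linear operator from
$\cU:=L_2(I\times\Omega)$ to $L_2(I;H^1(\Omega)')$. Minimize
\[
  \tfrac12\|y(T)-y_d\|_{L_2(\Omega)}^2+\tfrac\lambda2\|u\|_\cU^2
\]
subject to
\[
  \dot y-\Delta y=Ru\ \text{ in }I\times\Omega,\qquad
  \partial_\nu y+\mu y=\eta\ \text{ on }I\times\Gamma,\qquad y(0)=0.
\]
\end{prob}

\paragraph{Organization of the paper}
Section~\ref{Sec:2} introduces the spaces and operators for
Problem~\ref{prob:model}. Section~\ref{Sec:3} contains the theorem and its
proof, which can be read on their own. Section~\ref{Sec:4} applies the theorem
to discretizations, and Section~\ref{Sec:5} concludes.

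%====================================================================
\section{Preliminaries}\label{Sec:2}
%====================================================================
All spaces are real, and $\dual{\cdot}{\cdot}$ is the duality pairing, with the
functional written first. The adjoint of $B:\cY\to\cZ'$ is the operator
$B^*:\cZ\to\cY'$ with $\dual{B^*z}{y}=\dual{By}{z}$. If $\cY$, $\cZ$ are Hilbert
spaces and $B$ is an isomorphism, then so is $B^*$, and its inverse $B^{-*}$ has
the same norm as $B^{-1}$.

\subsection{Space-time formulation of the state equation}
Let $H:=L_2(\Omega)$, and equip $V:=H^1(\Omega)$ with the inner product
\[
  (\phi,\psi)_V:=\int_\Omega\nabla\phi\cdot\nabla\psi\,dx
  +\int_\Gamma\mu\,\phi\,\psi\,ds.
\]
By the trace theorem and the generalized Friedrichs inequality, its norm is
equivalent to the usual one. We use the Gelfand triple $V\subset H\subset V'$,
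set $\cV:=L_2(I;V)$, and write $A:\cV\to\cV'=L_2(I;V')$ for the Riesz isometry.
The Hilbert space $\cV\cap H^1(I;V')$ embeds continuously into $C([0,T];H)$, and
its elements satisfy
\begin{equation}\label{eq:parts}
  \dual{\dot v}{w}+\dual{\dot w}{v}=(v(T),w(T))_H-(v(0),w(0))_H,
\end{equation}
see \cite[Ch.~XVIII, \S1]{DL}. The trial space, test space and state operator
are
\begin{gather*}
  \cY:=\{y\in\cV\cap H^1(I;V'):y(0)=0\},\qquad
  \|y\|_\cY^2:=\|\dot y\|_{\cV'}^2+\|y\|_\cV^2+\|y(T)\|_H^2,\\
  \cZ:=\cV,\qquad By:=\dot y+Ay.
\end{gather*}
The next statement is classical. The norm identity is that of Urban and Patera
\cite{UP}, and the surjectivity argument is standard, cf.\ \cite[Ch.~6]{EG}. We
include the proof for completeness.

\begin{proposition}[Well-posedness of the state equation]\label{Prop:B}
The operator $B:\cY\to\cZ'$ is an isometric isomorphism.
\end{proposition}
\begin{proof}
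By \eqref{eq:parts},
$\|By\|_{\cV'}^2=\|\dot y\|_{\cV'}^2+\|y\|_\cV^2+2\dual{\dot y}{y}=\|y\|_\cY^2$.
Hence the range is closed, and it remains to show that every $z\in\cV$
annihilating it is zero. Taking $y=\theta(t)\phi$ with $\theta\in C_c^\infty(I)$
and $\phi\in V$ in $\dual{By}{z}=0$ gives $\dot z=Az\in\cV'$. Now
\eqref{eq:parts} yields $0=\dual{By}{z}=(y(T),z(T))_H$ for all $y\in\cY$, and
the choice $y=t\phi$ shows $z(T)=0$. Finally,
$2\|z\|_\cV^2=2\dual{\dot z}{z}=-\|z(0)\|_H^2$, so $z=0$.
\end{proof}

\subsection{Observation and control}\label{Sec:2.2}
Define $D:\cY\to\cY'$, $R^*:\cZ\to\cU$ and $P:=RR^*:\cZ\to\cZ'$ by
\begin{equation}\label{eq:DP}
  \dual{Dy}{v}=(y(T),v(T))_H,\quad
  (R^*z,u)_\cU=\dual{Ru}{z},\quad
  \dual{Pz}{\zeta}=(R^*z,R^*\zeta)_\cU.
\end{equation}
With $\dual{g}{v}:=(y_d,v(T))_H$ and
$\dual{h}{\zeta}:=(\eta,\zeta)_{L_2(I\times\Gamma)}$, the optimality system of
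Problem~\ref{prob:model} is
\begin{equation}\label{eq:KKT}
  Dy+B^*z=g,\qquad By-Ru=h,\qquad \lambda u=R^*z.
\end{equation}
Eliminating $u$ gives \eqref{eq:L}. From now on, $g\in\cY'$ and $h\in\cZ'$ are
arbitrary.

%====================================================================
\section{The Optimality System}\label{Sec:3}
%====================================================================
Let $\cW:=\cY\times\cZ$ and $\cW'=\cY'\times\cZ'$. The estimate in \cite{BRU}
measures pairs in both spaces by the sum of the norms of their components,
whereas Hilbert product norms are natural for inf-sup constants. What follows
holds for either choice, made alike in $\cW$ and $\cW'$.

\subsection{Well-posedness and stability}

\begin{theorem}[Well-posedness of the optimality system]\label{Thm:main}
Let $\cY$, $\cZ$ be Hilbert spaces and $B:\cY\to\cZ'$ an isomorphism with
$\|B^{-1}\|\le1/\beta$, where $\beta>0$. Let $D:\cY\to\cY'$ and $P:\cZ\to\cZ'$
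be symmetric and positive semidefinite, with $\|D\|\le1$ and
$\|P\|\le\gamma_P$. Then, for every $\lambda>0$, the operators $L:\cW\to\cW'$ in
\eqref{eq:L} and $C:=B^*+\lambda^{-1}DB^{-1}P:\cZ\to\cY'$ are isomorphisms,
\begin{equation}\label{eq:inverse}
  L^{-1}=\begin{pmatrix}
    \lambda^{-1}B^{-1}PC^{-1}&B^{-1}-\lambda^{-1}B^{-1}PC^{-1}DB^{-1}\\
    C^{-1}&-C^{-1}DB^{-1}
  \end{pmatrix},
\end{equation}
and
\begin{equation}\label{eq:bound}
  \|L^{-1}\|_{\cW'\to\cW}\le\frac1\beta+\frac{1+\gamma_P/\lambda}{\beta^2}
  =\frac{\beta\gamma_P+\lambda\beta+\lambda\beta^2}{\lambda\beta^3}.
\end{equation}
In particular, \eqref{eq:BRU} holds whenever $\beta\le1$.
\end{theorem}

\begin{proof}
Put $M:=\lambda^{-1}P$ and $m:=\gamma_P/\lambda$.

\emph{Stability.} Let $(y,z)\in\cW$ and $(g,h):=L(y,z)$, that is,
\begin{equation}\label{eq:yz}
  y=B^{-1}h+B^{-1}Mz,\qquad z=B^{-*}g-B^{-*}Dy.
\end{equation}
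Apply the functional $Dy$ to the first equation and $Mz$ to the second, and add.
Since $\dual{Dy}{B^{-1}Mz}=\dual{Mz}{B^{-*}Dy}$, the last terms cancel:
\begin{equation}\label{eq:energy}
  E:=\dual{Dy}{y}+\dual{Mz}{z}=\dual{Dy}{B^{-1}h}+\dual{Mz}{B^{-*}g}.
\end{equation}
Let $s:=\|Dy\|_{\cY'}+\|Mz\|_{\cZ'}$ and $f:=\|(g,h)\|_{\cW'}$. The
Cauchy--Schwarz inequality for the semidefinite forms of $D$ and $M$ gives
$\|Dy\|_{\cY'}^2\le\dual{Dy}{y}$ and $\|Mz\|_{\cZ'}^2\le m\dual{Mz}{z}$. By
Cauchy--Schwarz in $\R^2$ and \eqref{eq:energy},
\begin{equation}\label{eq:s}
  s^2\le(1+m)E\le(1+m)\,\frac{sf}{\beta},
  \qquad\text{so}\qquad s\le(1+m)\,\frac f\beta.
\end{equation}
The triangle inequality in \eqref{eq:yz} now gives
\[
  \|(y,z)\|_\cW\le\frac{f+s}{\beta}
  \le\Big(\frac1\beta+\frac{1+m}{\beta^2}\Big)f.
\]

\emph{Existence.} By this estimate, $L$ is injective and has closed range. If
$w\in\cW$ annihilates the range, then $Lw=0$ because $L$ is symmetric, so $w=0$.
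Thus $L$ is an isomorphism and \eqref{eq:bound} holds.

\emph{The inverse.} By substitution, $L(y,z)=(g,h)$ is equivalent to
\[
  y=B^{-1}(h+Mz),\qquad Cz=g-DB^{-1}h.
\]
Taking $h=0$ shows that $Cz=g$ has exactly one solution for each $g\in\cY'$,
depending continuously on $g$. So $C$ is an isomorphism. Solving for $z$ and
then for $y$ gives \eqref{eq:inverse}.
\end{proof}

\begin{corollary}[The model problem]\label{Cor:model}
For the operators of Section~\ref{Sec:2} and every $\lambda>0$, the system
\eqref{eq:L} is well-posed, its inverse is \eqref{eq:inverse}, and
\[
  \|L^{-1}\|_{\cW'\to\cW}\le2+\frac{\gamma_P}{\lambda},
  \qquad\gamma_P=\|P\|=\|R\|^2.
\]
In the Hilbert product norm, the inf-sup constant of $L$ is at least
$\lambda/(\gamma_P+2\lambda)$.
\end{corollary}
\begin{proof}
By \eqref{eq:DP}, $D$ and $P$ are symmetric and positive semidefinite, and
$\|D\|\le1$ because $\|y(T)\|_H\le\|y\|_\cY$. By Proposition~\ref{Prop:B},
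Theorem~\ref{Thm:main} applies with $\beta=1$.
\end{proof}

\begin{remark}[Dependence on $\beta$]\label{Rem:beta}
Take $\cY=\cZ=\R$, $B=\beta$, $D=0$ and $P=\gamma_P>0$. Then
$L^{-1}(1,0)=(\gamma_P/(\lambda\beta^2),\,1/\beta)$, so
$\|L^{-1}\|\ge\gamma_P/(\lambda\beta^2)$. Under the hypotheses of
Theorem~\ref{Thm:main}, the leading term of \eqref{eq:bound} as $\lambda\to0$ is
therefore optimal. For each $\beta>1$, this example violates \eqref{eq:BRU} when
$\lambda$ is small. So the condition $\beta\le1$, which holds automatically in
the setting of \cite{BRU}, is needed in an abstract version of \eqref{eq:BRU}.
\end{remark}

\subsection{Comparison with other proofs}

\begin{remark}[Relation to earlier arguments]\label{Rem:Diff}
We keep the notation $m=\gamma_P/\lambda$.
\begin{compactenum}[(a)]
\item The proof in \cite{BRU} writes $C=B^*(\mathrm{Id}+\lambda^{-1}K)$ with
$K=B^{-*}DB^{-1}P$, infers $\|C^{-1}\|\le1/\beta$ from self-adjointness and
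non-negativity of $K$, and then estimates \eqref{eq:inverse} block by block. The
symmetry verified there is with respect to the form $\dual{P\cdot}{\cdot}$,
which need not be the inner product of $\cZ$, and it does not suffice for this
bound on $C^{-1}$. Indeed, in Euclidean $\R^2$ with $B=\mathrm{Id}$ and
$\lambda=1$,
\[
  D=\frac12\begin{pmatrix}1&1\\1&1\end{pmatrix},\quad
  P=\begin{pmatrix}1&0\\0&0\end{pmatrix}
  \quad\text{give}\quad
  C\begin{pmatrix}2\\-4\end{pmatrix}=\begin{pmatrix}3\\-3\end{pmatrix},
\]
so $\|C^{-1}\|>1=1/\beta$; see also \cite[Rem.~3.4]{VV}. Our proof does not need
this step, since it deduces the invertibility of $C$ from that of $L$.

\item Veseli\'c and Veseli\'c \cite[Thms.~3.1, 3.3 and \S4]{VV} first bound
$(\mathrm{Id}+S_1S_2)^{-1}$ for positive semidefinite $S_1$, $S_2$. They combine
this with the polar decomposition of $B$, a scaling by fourth roots of $B^*B$
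and $BB^*$, and a block inverse. Their result also allows unbounded $B$. In
terms of our constants, it gives
$\beta^{-1}+\max\{1,m\}\beta^{-2}+m\beta^{-3}$ in the Hilbert product norm. This
equals the constant in \eqref{eq:BRU} for $\lambda\ge\gamma_P$ and exceeds it
for smaller $\lambda$.

\item Gaspoz, Kreuzer, Veeser and Wollner \cite[Thm.~2.1]{GKVW1},
\cite[Thm.~2.1]{GKVW2} treat a rescaled system in $\lambda$-dependent norms, and
they also cover control constraints. Their test function is a supremizer for the
off-diagonal part plus a multiple of $(-y,z)$. The mixed term is absorbed by
Young's inequality, with two parameters chosen to fit. This work is the closest
to ours: the energy $E$ and the use of symmetry for existence appear in
\cite[\S2]{GKVW1}, and the off-diagonal part is inverted, as in \eqref{eq:yz},
in \cite[\S3.2]{GKVW2}.

\item Testing with $(y,-z)$ is a standard device for saddle point problems, see
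e.g.\ \cite{BBF}, and gives $E=\dual{g}{y}-\dual{h}{z}$. The right-hand side
then involves the full norms of $y$ and $z$, which $E$ does not control. Our
simplification is to use this identity in the form \eqref{eq:energy}. There the
unknowns enter the right-hand side only through $Dy$ and $Mz$, which $E$ does
control.
\end{compactenum}
\end{remark}

%====================================================================
\section{Space-Time Discretization}\label{Sec:4}
%====================================================================
We return to the operators of Section~\ref{Sec:2}, with $\gamma_P=\|R\|^2$. Let
$\cY_\delta\subset\cY$ and $\cZ_\delta\subset\cZ$ be nonzero subspaces of the
same finite dimension such that
\begin{equation}\label{eq:LBB}
  \inf_{0\ne v\in\cY_\delta}\ \sup_{0\ne\zeta\in\cZ_\delta}
  \frac{\dual{Bv}{\zeta}}{\|v\|_\cY\|\zeta\|_\cZ}\ge\beta>0.
\end{equation}
Since $\|B\|=1$, necessarily $\beta\le1$. Let $\cU_\delta$ be any closed
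subspace of $\cU$, with orthogonal projection $\Pi$. The discrete counterpart of
\eqref{eq:KKT} asks for
$(y_\delta,z_\delta,u_\delta)\in\cY_\delta\times\cZ_\delta\times\cU_\delta$ with
\begin{equation}\label{eq:disc}
  Dy_\delta+B^*z_\delta=g\ \text{ in }\cY_\delta',\qquad
  By_\delta-Ru_\delta=h\ \text{ in }\cZ_\delta',\qquad
  \lambda u_\delta=\Pi R^*z_\delta.
\end{equation}

\begin{corollary}[Well-posedness of the discrete system]\label{Cor:disc}
If \eqref{eq:LBB} holds, then \eqref{eq:disc} has a unique solution for every
$\lambda>0$ and $(g,h)\in\cW'$, and
\[
  \|(y_\delta,z_\delta)\|_\cW
  \le\frac{\gamma_P+\lambda+\lambda\beta}{\lambda\beta^2}\,\|(g,h)\|_{\cW'},
  \qquad
  \|u_\delta\|_\cU
  \le\frac{\sqrt{\gamma_P+\lambda}}{\lambda\beta}\,\|(g,h)\|_{\cW'}.
\]
\end{corollary}
\begin{proof}
Eliminating $u_\delta$ gives a system of the form \eqref{eq:L} on
$\cY_\delta\times\cZ_\delta$. Its blocks are the restrictions of $B$ and $D$ and
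the operator $P_\delta$ with
$\dual{P_\delta z}{\zeta}=(\Pi R^*z,\Pi R^*\zeta)_\cU$. By \eqref{eq:LBB} and
equality of dimensions, the restriction of $B$ has an inverse of norm at most
$1/\beta$. Moreover, $\|P_\delta\|\le\gamma_P$, and restriction does not
increase the norms of $D$, $g$ and $h$. Theorem~\ref{Thm:main} gives unique
solvability and the first bound. The second follows from \eqref{eq:s} for the
discrete system:
\[
  \lambda\|u_\delta\|_\cU^2=\lambda^{-1}\dual{P_\delta z_\delta}{z_\delta}
  \le E\le\frac{sf}{\beta}
  \le\frac{1+\gamma_P/\lambda}{\beta^2}\,\|(g,h)\|_{\cW'}^2.\qedhere
\]
\end{proof}

This is the counterpart, in function space norms, of \cite[Thm.~4.3]{BRU}, which
is stated for coefficient vectors. For small $\lambda$ and $\beta$, the bound
for the control is of order $\lambda^{-2}\beta^{-3}$ there and of order
$\lambda^{-1}\beta^{-1}$ here.

%====================================================================
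\section{Summary and conclusions}\label{Sec:5}
%====================================================================
Once the state operator is known to be invertible, the well-posedness of the
optimality system rests on the identity \eqref{eq:energy}. It bounds the
coupling terms by the data, and the state and adjoint equations then bound $y$
and $z$. For the parabolic problem this recovers the theorem of \cite{BRU},
including its inverse formula and its constant. The same argument covers
conforming discretizations that satisfy \eqref{eq:LBB}, with a bound for the
state and adjoint state of order $\lambda^{-1}\beta^{-2}$ for small $\lambda$
and $\beta$.

\end{document}
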